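# Deep Graphical Nadaraya Watson estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper joins nonparametric statistics, random graphs and the theory of Graph Neural Networks (GNNs). The Graphical Nadaraya Watson estimator averages labels over the neighbours of a node. Its variance is of order $1/D$, where $D$ is the expected degree, however sparse the graph is. This estimator is one layer of a GNN, and we show that the same law holds for the entire network. On a geometric latent position graph of dimension $d\ge2$ with Hölder signal, a nonlinear network with mean aggregation and 1-Lipschitz layers differs from its population version by $O(1/D)$ in mean square. The constant does not depend on the depth, the width, the bandwidth or the number of nodes, and the graph may be far below the connectivity threshold. The order $1/D$ is attained at every depth. We also prove a generalization bound that holds for all such networks simultaneously, and hence for trained ones. It contains neither the depth nor the number of parameters, and it vanishes whenever the bandwidth tends to zero and the degree to infinity. In dimension one, both results require a logarithmic degree.

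## 1 Introduction

### 1.1 Local averaging and graph neural networks

**The Graphical Nadaraya Watson estimator** In a Latent Position Model, node $i$ has an unobserved position $X_i$ and a label $Y_i=f(X_i)+\epsilon_i$. Two nodes are joined with probability $k(X_i,X_j)$. Gjorgjevski [G] studied the average $\hat f_{GNW}$ of the labels over the neighbours of a node. He showed that its mean squared distance from the corresponding population average is of order $1/D$, with no condition on how fast $D$ grows. He proposed this as a step towards understanding GNNs, and he also considered averages over more distant nodes.

**The need for depth** The bandwidth $h$ of the kernel is imposed by the graph and may be much too small for the regression problem [GKBD]. After $m$ rounds of averaging, information has spread over a distance of about $h\sqrt m$. The relevant depths therefore range up to $h^{-2}$. For a Random Geometric Graph this is $(n/D)^{2/d}$, which exceeds every power of the degree when the graph is sparse. We ask whether the errors made by so many layers add up.

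### 1.2 Networks on random graphs

**Continuum limits of networks** Keriven, Bietti and Vaiter [KBV] proved that graph convolutional networks converge to a population version when $D\gtrsim\log n$. For normalized filters their bound on the squared error grows like $m^2/D$, with constants that deteriorate as $h\to0$. Other aggregations and generalization bounds are treated in [MLLK, CKTV, KV], and neural differential equations on a bounded time interval in [YWT]. Depth-invariant rates for linear networks on block models appear in [VA]. To our knowledge, no existing bound for nonlinear networks reaches the depths described above on a sparse graph.

**Graph Laplacians** More is known about linear problems. The spectrum of a Random Geometric Graph is estimated in [GGHS] above the connectivity threshold. Armstrong and Venkatraman [AV1, AV2] reach the percolation threshold for homogeneous Poisson points, with optimal rates and a homogenized limit operator. Our setting is different. The kernel and the density may be discontinuous, the graph may be locally a tree, and an arbitrary nonlinearity acts after every step.

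### 1.3 Framework

Let $X_1,\dots,X_n$, $n\ge2$, be i.i.d. with density $p$ on $[0,1]^d$. For $i\ne j$ put $a_{ij}=I(U_{ij}\le k(X_i,X_j))$, where the $U_{ij}=U_{ji}$ are independent uniform variables. Put $a_{ii}=0$ and $\hat d_i=\sum_ja_{ij}$. Sums over $i,j$ run over ordered pairs. Fix $\kappa\ge1$ and $\alpha\in(0,1]$.

**Kernel assumptions** The kernel is symmetric and measurable, and for some $\rho,h\in(0,1]$,
$$\kappa^{-1}\rho\, I(|x-z|\le h)\le k(x,z)\le\rho\, I(|x-z|\le\kappa h).$$

**Density assumptions** We have $\kappa^{-1}\le p\le\kappa$.

**Function assumptions** The labels $Y_i=f(X_i)+\epsilon_i$ lie in $\mathbb R^{q_0}$, with $|f|\le1$ and $|f(x)-f(z)|\le|x-z|^\alpha$. The $\epsilon_i$ are i.i.d., centered, independent of the positions and edges, and satisfy $E|\epsilon_i|^4\le1$.

**Networks** Write $\hat Pu(i)=\hat d_i^{-1}\sum_ja_{ij}u(j)$, with value $0$ when $\hat d_i=0$. Thus $\hat PY$ is the Graphical Nadaraya Watson estimator. A *network* is a sequence of maps $\psi_t:\mathbb R^{q_{t-1}}\times\mathbb R^{q_{t-1}}\to\mathbb R^{q_t}$, $t\ge1$, such that $\psi_t(0,0)=0$ and
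$$|\psi_t(u,v)-\psi_t(u',v')|^2\le(1-\theta_t)|u-u'|^2+\theta_t|v-v'|^2\tag{1}$$
for some $\theta_t\in[0,1]$. We take $\theta_1=1$, so that the first layer averages the labels. The widths $q_t$ are arbitrary. The features are
$$\hat H_0=Y,\qquad \hat H_t(i)=\psi_t\big(\hat H_{t-1}(i),\hat P\hat H_{t-1}(i)\big).$$
Examples of layers are plain averaging, any 1-Lipschitz perceptron applied to the average, and $\mathrm{ReLU}(W_1u+W_2v)$ with $\|W_1\|+\|W_2\|\le1$. Remark 5.5 covers other Lipschitz constants.

### 1.4 Expected degrees and the population network

The constants $c,C>0$ depend only on $d,\kappa,\alpha$. Put
$$L=nh^d,\qquad D=\rho L\le L .$$
The function $c_n(x)=\int k(x,z)p(z)\,dz$ is of order $\rho h^d$, so all expected degrees are of order $D$. The population average is
$$Pg(x)=c_n(x)^{-1}\int k(x,z)g(z)p(z)\,dz .$$
The population network is $H_0=f$, $H_t=\psi_t(H_{t-1},PH_{t-1})$. It satisfies $|H_t|\le1$, and it is unchanged if we change $n$ or multiply $k$ by a constant. The analogue at depth $m$ of the variance term in [G] is the mean of
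$$\mathrm{Err}_m=\frac1n\sum_i|\hat H_m(i)-H_m(X_i)|^2 .$$

### 1.5 Shallow and deep estimators: similarities and differences

For $d\ge2$, Theorem 5.3 states that every network satisfies
$$E\sup_{m\ge1}\mathrm{Err}_m\le\frac CD .\tag{2}$$
Proposition 5.1 gives a matching lower bound at every depth.

The weights of a trained network depend on the graph, so (2) does not apply to it. Theorem 5.4 compares the empirical square loss $\hat R$ with the population square loss $R$:
$$E\sup_{\text{all networks, all depths}}\Big(\sqrt{\hat R}-\sqrt R\Big)^2\le C\Big(h^{2\alpha}+\min(D,\sqrt n)^{-\frac{2\alpha}{2\alpha+d}}\Big).\tag{3}$$

Unlike the bound for one layer, these statements depend on the geometry. For $d=1$ they hold when $D\ge C\log(2/h)$, and they can fail when $D\le\frac13\log(1/h)$.

### 1.6 Strategy

Each aggregation creates new error, and it also dissipates part of the old error. Most of the new error is a small flux between nearby regions, and the dissipation absorbs it. The remainder is bounded by quantities of the population network whose sums over all layers are finite.

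Absorption requires a Poincaré inequality on the graph. This fails below the connectivity threshold, where there are small components and empty regions. We prove it on a large *core*. On the remaining edges we change the definition of the error, comparing a node with the population feature at both ends of the edge. This makes the flux on those edges absorbable without any Poincaré inequality.

Several tools are borrowed. The absorption is the energy method for parabolic equations. The decay of Dirichlet energy along a network is familiar from work on oversmoothing [OS, CW]. Measuring the error through a coupling is in the spirit of [GS]. Finding expanders by deleting poorly connected sets is standard [K], and so is coarse-graining a percolation cluster [AD, AV1].

**Outline** Section 2 treats the population network. Section 3 constructs the core. Section 4 proves the inequality for one layer, and Section 5 contains the main results.

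## 2 Controlling the population network

Let $\pi$ be the probability measure with density proportional to $c_np$. It is comparable to Lebesgue measure. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\pi)$. The measure $\pi(dx)P(x,dz)$ is symmetric, and its density lies between
$$ch^{-d}I(|x-z|\le h)\quad\text{and}\quad Ch^{-d}I(|x-z|\le\kappa h).\tag{4}$$
So $P$ is a self-adjoint Hilbert–Schmidt contraction. Put $\Delta=\mathrm{Id}-P$ and
$$\mathcal E(g)=\langle g,\Delta g\rangle=\tfrac12\iint|g(x)-g(z)|^2\,\pi(dx)P(x,dz).$$

Divide the cube into $M^d$ equal *cells*, with $M=\lceil2\sqrt d/h\rceil$. Two cells are *adjacent* if they share a face, and they *touch* if their closures meet. Points in equal or touching cells are within distance $h$.

**Lemma 2.1.**

(a) *We have $\mathrm{Id}+P\succeq c\,\mathrm{Id}$.*

(b) *If $g$ is orthogonal to the constants, then $\mathcal E(g)\ge ch^2\|g\|^2$.*

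(c) *For integers $s\ge1$, $\langle f,(\mathrm{Id}-P^s)f\rangle\le C\min(1,(h^2s)^\alpha)$.*

(d) *Let $q_x^s$ be the density of $P^s(x,\cdot)$ with respect to $\pi$. If $s$ is a power of two and $h\sqrt s\le1$, then $\|q^s_x\|^2\le C(h\sqrt s)^{-d}$ for all $x$.*

*Proof.* (a) We have $\langle g,(\mathrm{Id}+P)g\rangle=\frac12\iint|g(x)+g(z)|^2\pi(dx)P(x,dz)$. Restrict to pairs in a common cell $A$. Then use (4) and $\int_A\int_A|g(x)+g(z)|^2\ge2|A|\int_A|g|^2$.

(b) Let $g_A$ be the Lebesgue mean of $g$ on $A$. By (4) and Jensen's inequality,
$$\sum_A\int_A|g-g_A|^2+h^d\sum_{A,B\text{ adjacent}}|g_A-g_B|^2\le C\mathcal E(g).$$
For $r\in[h,1]$ put $j=\lfloor rM\rfloor$. Group the cells into boxes with between $j$ and $2j$ cells per side, and let $\Pi_r$ average over these boxes. The grid Laplacian of such a box has spectral gap at least $c/j^2$. Hence
$$\|g-\Pi_rg\|^2\le C(r/h)^2\mathcal E(g).\tag{5}$$
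For $r=1$ there is a single box, which proves (b).

(c) Extend $f$ to $\mathbb R^d$ by projection onto the cube and mollify at scale $r=h\sqrt s$. The result $f_r$ satisfies $|f-f_r|\le Cr^\alpha$ and is $Cr^{\alpha-1}$-Lipschitz. Since $\mathrm{Id}-P^s\preceq s\Delta$, the form is at most $4\|f-f_r\|^2+2s\mathcal E(f_r)\le Cr^{2\alpha}$. It is also at most $2$.

(d) We follow Nash's argument. Put $y(s)=(h\sqrt s)^d\|q_x^s\|^2$. Since $q_x^{2s}=P^sq_x^s$, part (a) and the spectral theorem give $\mathcal E(q_x^{2s})\le C\|q^s_x\|^2/s$. A probability density $q$ satisfies $\|\Pi_rq\|^2\le Cr^{-d}$. For $s\ge\delta^{-2}$, inequality (5) with $r=\delta h\sqrt s$ therefore gives
$$y(2s)\le C\delta^2y(s)+C\delta^{-d}.$$
Fix $\delta\in(0,1)$ so that the first coefficient is at most $1/2$. For $s\le2\delta^{-2}$ we have $\|q_x^s\|^2\le\|q_x^1\|^2\le Ch^{-d}$. Induction finishes the proof. □

**Lemma 2.2.** *For every network and every $s\ge1$, the quantity $\langle H_t,(\mathrm{Id}-P^s)H_t\rangle$ is nonincreasing in $t$. Moreover,*
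$$\sum_{t\ge1}\theta_t\,\mathcal E(H_{t-1})\le C,\qquad\sum_{t\ge1}\theta_t\,\|\Delta H_{t-1}\|\le C.\tag{6}$$
*If $f$ is only measurable with $|f|\le1$, the same holds with the second bound replaced by $C\sqrt{\log(2/h)}$.*

*Proof.* The form $\mathcal F(g)=\langle g,(\mathrm{Id}-P^s)g\rangle$ is an integral of $|g(x)-g(z)|^2$ against a positive measure. So (1) gives
$$\mathcal F(H_t)\le(1-\theta_t)\mathcal F(H_{t-1})+\theta_t\mathcal F(PH_{t-1}).$$
The spectral theorem gives $\mathcal F(Pg)\le\mathcal F(g)$, which proves monotonicity. The displayed inequality also holds for $\mathcal F=\|\cdot\|^2$. By Lemma 2.1(a), $\mathrm{Id}-P^2\succeq c\Delta$, and therefore
$$c\theta_t\mathcal E(H_{t-1})\le\|H_{t-1}\|^2-\|H_t\|^2,\qquad c\theta_t\|\Delta H_{t-1}\|^2\le\mathcal E(H_{t-1})-\mathcal E(H_t).\tag{7}$$
The first sum in (6) telescopes.

For the second sum let $\gamma=\alpha/2$. The binomial series gives $\Delta^\gamma=\sum_{s\ge1}b_s(\mathrm{Id}-P^s)$ with $0\le b_s\le Cs^{-1-\gamma}$. By monotonicity and Lemma 2.1(c),
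$$\langle H_t,\Delta^\gamma H_t\rangle\le Ch^{2\gamma}.$$
Hölder's inequality for the spectral measure gives
$$\mathcal E(g)^{2-\gamma}\le\langle g,\Delta^\gamma g\rangle\,\|\Delta g\|^{2-2\gamma},$$
and Lemma 2.1(b) gives $\|\Delta g\|^2\ge ch^2\mathcal E(g)$. Put $x_t=\mathcal E(H_t)/h^2$. Using the former bound when $x_t\ge1$ and the latter when $x_t\le1$, we obtain
$$\|\Delta H_t\|\ge ch^2\chi(x_t),\qquad\chi(x)=\max(x^{1/2},x^{1+\gamma/2}).$$
Since $\chi$ is increasing, (7) yields
$$\theta_t\|\Delta H_{t-1}\|\le C\,\frac{x_{t-1}-x_t}{\chi(x_{t-1})}\le C\int_{x_t}^{x_{t-1}}\frac{dx}{\chi(x)}.$$
Terms with $x_{t-1}=0$ vanish. The function $1/\chi$ is integrable on $(0,\infty)$, so (6) follows.

Without the Hölder condition, this argument still bounds the terms with $x_{t-1}\le1$. By Cauchy–Schwarz and (7), the square of the sum of the other terms is at most
$$\sum_t\theta_t\mathcal E(H_{t-1})\cdot C\sum_t\frac{x_{t-1}-x_t}{\max(1,x_{t-1})}\le C\int_0^{2/h^2}\frac{dx}{\max(1,x)}\le C\log(2/h).\qquad\square$$

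## 3 Geometric concerns

In Sections 3 and 4 we assume $D\ge D_0$ for a large constant $D_0$, together with the following.

**Dimension assumption** Either $d\ge2$, or $d=1$ and $D\ge C_1\log(2/h)$ for a large constant $C_1$.

Let $V_A$ be the set of nodes in cell $A$, let $N_A=|V_A|$, and let $A(i)$ be the cell of node $i$. Note that $EN_A\asymp L$. For $g,e\in\mathbb R^n$ put
$$Q_{AB}=\sum_{i\in V_A,\,j\in V_B}a_{ij}(g_i-e_j)^2,\qquad Q=\sum_{A,B}Q_{AB}.$$
In Section 4, $Q$ will be the error dissipated by one aggregation.

### 3.1 Good cells

Let $\rho_0=\rho/(2\kappa)$. For distinct nodes in equal or touching cells put $a'_{ij}=I(U_{ij}\le\rho_0)$, and put $a'_{ij}=0$ otherwise. Then $a'_{ij}\le a_{ij}$. We call the edges of $a'$ *thin*.

A cell is *regular* if $\frac12EN_A\le N_A\le2EN_A$. For such a cell $D_A=\rho_0N_A\asymp D$. Its *double cover* has vertex set $V_A\times\{+,-\}$, with $(i,+)$ joined to $(j,-)$ when $a'_{ij}=1$. A set $W$ in the double cover is *loose* if $|W|\le3N_A/2$ and at most $D_A|W|/20$ edges leave it. The empty set is loose. Choose $W_A$ uniformly among the loose sets of largest size.

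A cell $A$ is *good* if it is regular and the following hold.

1. We have $|W_A|\le N_A/4$.
2. Every $V\subset V_A$ spans at most $4D_A|V|$ thin edges.
3. For every regular $B\ne A$ touching $A$, any $V\subset V_A$ and $V'\subset V_B$ with $|V|\ge N_A/4$ and $|V'|\ge N_B/4$ are joined by at least $\rho_0N_AN_B/32$ thin edges.

All other cells are *bad*. For a good cell, let $S_A$ consist of the nodes of $V_A$ with neither copy in $W_A$. Then $|S_A|\ge3N_A/4$.

**Lemma 3.1.** *We have $E[\,|W_A|\,I(A\text{ regular})]\le CLe^{-cD}$. For any set $\Gamma$ of cells, the probability that all of them are bad is at most $e^{-cD|\Gamma|}$.*

*Proof.* Condition on the cells of all nodes. Let $A$ be regular and write $N=N_A$.

A set $W$ of size $s\le3N/2$ has at least $(N-1)s-s^2/2\ge Ns/5$ possible outgoing edges. These involve at least $Ns/10$ distinct pairs of nodes. By Chernoff's bound, $W$ is loose with probability at most $e^{-D_As/80}$. Hence $|W_A|=s$ has probability at most $\mu^s/s!$, where $\mu=2Ne^{-D_A/80}$. Jensen's inequality gives
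$$E|W_A|\le\log Ee^{|W_A|}\le e\mu.$$
This proves the first claim. It also shows that condition 1 fails with probability at most $Ce^{-cD}$.

By Chernoff's bound, condition 2 fails with probability at most
$$\sum_{s=1}^N\binom Ns\Big(\frac{es}{8N}\Big)^{4D_As}\le\sum_{s=1}^N\Big(\frac s{eN}\Big)^{(4D_A-1)s}\le Ce^{-cD}.$$
For a given $B$, condition 3 fails with probability at most $2^{N_A+N_B}e^{-\rho_0N_AN_B/128}\le e^{-cD}$. These failures are conditionally independent for cells that do not touch.

Suppose all cells of $\Gamma$ are bad. Then some subset $\Gamma'$ of size at least $c|\Gamma|$ consists entirely of underfull cells, or entirely of overfull cells, or entirely of regular bad cells no two of which touch. For fixed $\Gamma'$, the first two events have probability at most $e^{-cL|\Gamma'|}$, by Chernoff's bound for the total number of nodes in $\Gamma'$. The third has probability at most $(Ce^{-cD})^{|\Gamma'|}$. Sum over the at most $2^{|\Gamma|}$ choices and use $L\ge D\ge D_0$. □

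**Lemma 3.2.** *Let $A$ be good, and let $\bar e_A$ be the mean of $e$ over $S_A$. Every $i\in S_A$ has $\hat d_i\ge cD$, and*
$$D\sum_{i\in S_A}\big[(g_i-\bar e_A)^2+(e_i-\bar e_A)^2\big]\le CQ_{AA}.\tag{8}$$
*If $B$ is good and touches $A$, then*
$$DL\,(\bar e_A-\bar e_B)^2\le C(Q_{AA}+Q_{AB}+Q_{BB}).\tag{9}$$

*Proof.* Delete $W_A$ from the double cover and call the remaining graph $G_A$. Let $W$ be a nonempty set of at most $N_A$ vertices of $G_A$. By maximality, $W\cup W_A$ is not loose, although its size is at most $3N_A/2$. Since $W_A$ is loose, at least $D_A|W|/20$ edges of $G_A$ leave $W$. In particular all degrees in $G_A$ are at least $D_A/20$.

By condition 2, $W$ spans at most $8D_A|W|$ edges. The sum of its degrees is therefore at most $321$ times the number of edges leaving it. Every cut has a side with at most $N_A$ vertices, so $G_A$ has conductance at least $1/321$.

Cheeger's inequality [C, Ch. 2] states that in a graph of conductance at least $\delta$,
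$$\sum_{\text{edges }vv'}(\varphi(v)-\varphi(v'))^2\ge\frac{\delta^2}2\min_b\sum_v\deg(v)(\varphi(v)-b)^2 .$$
Apply it with $\varphi(i,+)=g_i$ and $\varphi(j,-)=e_j$. This gives (8) with some $b$ in place of $\bar e_A$. We may replace $b$ by $\bar e_A$ because $|S_A|(\bar e_A-b)^2\le\sum_{S_A}(e_i-b)^2$.

By (8), at least half of the nodes $i\in S_A$ satisfy $(g_i-\bar e_A)^2\le CQ_{AA}/(DL)$. Likewise, at least half of the nodes $j\in S_B$ satisfy $(e_j-\bar e_B)^2\le CQ_{BB}/(DL)$. By condition 3, at least $cDL$ edges join these two sets. One of these edges has $(g_i-e_j)^2\le CQ_{AB}/(DL)$, and (9) follows. □

### 3.2 Filling the holes

Identify the cells with the grid $\{1,\dots,M\}^d$, with the sup distance. Fix a constant $r_0$ such that $k$ vanishes between cells at distance greater than $r_0$. Write $A\approx B$ when the distance is at most $r_0$.

**Lemma 3.3.** *There are a set of nodes $S$, called the core, and weights $\omega_A\ge1$ with the following properties. They are determined, symmetrically in the node labels, by the cells of the nodes, the thin edges and the sets $W_A$. With $\omega'_A=\omega_AI(\omega_A>1)$,*
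$$E(\omega'_A)^8\le Ce^{-cD},\qquad E|V_A\setminus S|\le CLe^{-cD}.\tag{10}$$
*For all $g,e\in\mathbb R^n$ there are numbers $\bar e_A$, one for each cell, such that*
$$D\sum_{i\in S}(g_i-\bar e_{A(i)})^2+DL\sum_{A\approx B}\frac{(\bar e_A-\bar e_B)^2}{\omega_A}\le CQ,\qquad DL\sum_A\frac{\bar e_A^2}{\omega_A}\le C\sum_i\hat d_ie_i^2.\tag{11}$$

*Proof.* First let $d\ge2$. A *cluster* is a component of the bad cells under adjacency. Let $\sigma_A$ be the largest size of a cluster $\Gamma$ within distance $|\Gamma|+r_0$ of $A$, or $0$ if there is none. Put $\omega_A=(1+\sigma_A)^{2d}$. At most $C^s$ connected sets of size $s$ contain a given cell. By Lemma 3.1, for $s\ge1$ the event $\sigma_A=s$ has probability at most $(Ce^{-cD})^s$. This gives the first bound in (10).

If some cluster has at least $M$ cells, put $S=\emptyset$ and $\bar e=0$. Then (11) is trivial and every $\sigma_A$ is positive. From now on suppose that there is no such cluster.

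*The holes.* Let $\mathrm{box}(\Gamma)$ be the smallest grid box containing a cluster $\Gamma$. Its sides have at most $|\Gamma|<M$ cells. Its complement is a union of grid hyperplanes, with at least one in each direction, and so is connected. This is where we use $d\ge2$.

Let $\mathrm{ext}(\Gamma)$ be the component of the complement of $\Gamma$ that contains the complement of the box. Let $\bar\Gamma\subset\mathrm{box}(\Gamma)$ be the complement of $\mathrm{ext}(\Gamma)$. It is connected. Let $\partial\bar\Gamma$ be the set of cells of $\mathrm{ext}(\Gamma)$ adjacent to $\bar\Gamma$. These cells are adjacent to $\Gamma$, so they are good.

The set $\partial\bar\Gamma$ is connected under touching. We recall Timár's proof [T]. Suppose it splits into two parts that do not touch. Colour each grid edge leaving $\bar\Gamma$ according to the part that it enters. Since $\bar\Gamma$ and $\mathrm{ext}(\Gamma)$ are connected, some cycle contains exactly one edge of each colour. This cycle is a sum of unit squares modulo two, so some square has an odd number of edges of the first colour. Every square has an even number of coloured edges, so this square has both colours. Its four cells all touch, a contradiction.

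Let $\Gamma\ne\Gamma'$ be clusters. If $\Gamma'\subset\bar\Gamma$, then $\mathrm{ext}(\Gamma)$ is connected, avoids $\Gamma'$ and has cells outside $\mathrm{box}(\Gamma')$. Hence $\bar\Gamma'\subset\bar\Gamma$. If instead each cluster lies in the exterior of the other, then $\bar\Gamma\cup\partial\bar\Gamma$ is connected, avoids $\Gamma'$ and contains $\Gamma$. Hence it lies in $\mathrm{ext}(\Gamma')$.

Call the maximal sets $\bar\Gamma$ *holes*. We have shown that the holes are disjoint, that they cover the bad cells, and that their boundaries lie outside all holes.

*The core.* Let $S$ be the union of the $S_A$ over the cells outside the holes. If $\sigma_A=0$, then $A$ is such a cell. So in all cases
$$|V_A\setminus S|\le N_AI(\sigma_A>0)+|W_A|\,I(A\text{ regular}).$$
Cauchy–Schwarz and Lemma 3.1 give the second bound in (10).

*The inequalities.* Outside the holes define $\bar e_A$ as in Lemma 3.2. On each hole let $\bar e$ be constant, equal to its value at one boundary cell. The first term of (11) is bounded by (8).

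For $A\approx B$, join $A$ to $B$ by a shortest grid path. Bound $(\bar e_A-\bar e_B)^2$ by $C$ times the sum of the squared increments along the path. Steps outside the holes contribute at most $CQ/(DL)$ in total, by (9). Steps inside a hole contribute nothing.

A step between a hole $\bar\Gamma$ and its boundary has squared increment at most $|\partial\bar\Gamma|\,\Sigma_\Gamma\le C|\Gamma|^d\Sigma_\Gamma$. Here $\Sigma_\Gamma$ is the sum of squared increments of $\bar e$ over touching pairs in $\partial\bar\Gamma$. At most $C|\Gamma|^d$ pairs $(A,B)$ use such a step, and each has $\omega_A\ge|\Gamma|^{2d}$. After division by $\omega_A$, these steps therefore contribute at most $C\sum_{\text{holes}}\Sigma_\Gamma$. A cell borders at most $2d$ holes, so (9) bounds this by $CQ/(DL)$.

Outside the holes, Lemma 3.2 gives $DL\,\bar e_A^2\le C\sum_{i\in S_A}\hat d_ie_i^2$. The sum of $\bar e_A^2/\omega_A$ over a hole is at most the value of $\bar e^2$ at its chosen boundary cell. This proves the last inequality of (11).

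Finally let $d=1$. If all cells are good, take $S=\bigcup_AS_A$ and $\omega=1$, and argue as above. Otherwise take $S=\emptyset$, $\bar e=0$ and $\omega=2$. This case has probability at most $Me^{-cD}\le Ce^{-cD/2}$ by the Dimension assumption. □

### 3.3 The decoupling argument

Split the edges into core edges and *outer* edges:
$$a^\circ_{ij}=a_{ij}I(i,j\in S),\qquad a^\bullet_{ij}=a_{ij}-a^\circ_{ij}.$$
For a bounded function $\phi(x,z)$ write $\phi_{ij}=\phi(X_i,X_j)$, and define
$$\mathcal I(\phi)=n(n-1)\iint k\,|\phi|^2\,p(x)p(z)\,dx\,dz\le CnD\iint|\phi|^2\,\pi(dx)P(x,dz),$$
$$T_{AB}(\phi)=\sum_{i\in V_A,\,j\in V_B}a^\circ_{ij}\phi_{ij}-n(n-1)\iint_{A\times B}k\,\phi\,p(x)p(z)\,dx\,dz.$$
Note that $T_{AB}=0$ unless $A\approx B$.

**Lemma 3.4.** *For deterministic $\phi$, which in (12) may take values in a Hilbert space,*
$$\mathrm{Var}\Big(\sum_{i,j}a_{ij}\phi_{ij}\Big)\le CD\,\mathcal I(\phi),\tag{12}$$
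$$E\sum_{i,j}(D+\hat d_i)\,a^\bullet_{ij}\phi_{ij}^2\le C\,\mathcal I(\phi),\qquad E\sum_{A,B}\omega_AT_{AB}(\phi)^2\le CL\,\mathcal I(\phi).\tag{13}$$

*Proof.* Let $E_{ij}$ denote expectation given $X_i$, $X_j$ and $a_{ij}=1$. Put $v_A=\sum_{l\in V_A}\hat d_l$. Under both $E$ and $E_{ij}$, the second moments of $\hat d_i$ and $v_A$ are at most $CD^2$ and $C(DL)^2$ respectively. For $v_A$, note that given the positions it is dominated by $2+2\,\mathrm{Bin}(N_*^2,\rho)$. Here $N_*$ counts the nodes in the cells $B\approx A$, and its fourth moment is at most $CL^4$.

The variables $\xi_{ij}=a_{ij}(\phi_{ij}+\phi_{ji})$, $i<j$, have a common mean and are independent for disjoint pairs. For overlapping pairs, their covariance is at most
$$E\langle\xi_{ij},\xi_{i'j'}\rangle\le\tfrac12E\big(a_{i'j'}|\xi_{ij}|^2+a_{ij}|\xi_{i'j'}|^2\big).$$
So the variance is at most $\sum_{i<j}E[(\hat d_i+\hat d_j)|\xi_{ij}|^2]$, which gives (12).

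Next we show that conditioning on an edge does not make bad events likely:
$$E_{ij}\big[I(i\notin S)+I(j\notin S)+(\omega'_A)^2\big]\le Ce^{-cD}.\tag{14}$$
Let $\xi$ be $I(i\notin S)$ or $(\omega_A')^2$. Its law given $X_i,X_j,U_{ij}$ depends only on $A(i)$, $A(j)$ and $a'_{ij}$. Fix possible values $A(j)=B$ and $a'_{ij}=b$. Let $N$ count the nodes $l\ne i$ with $A(l)=B$ and $a'_{il}=b$. Given $A(i)$, this count is binomial with mean at least $cD\ge1$. By symmetry among the nodes other than $i$,
$$E[\xi\mid A(i),A(j)=B,a'_{ij}=b]=\frac{E[\xi N\mid A(i)]}{E[N\mid A(i)]}\le\sqrt2\,E[\xi^2\mid A(i)]^{1/2}.$$
By symmetry again, $E[\xi^2\mid A(i)=B']$ equals $E|V_{B'}\setminus S|/EN_{B'}$ in the first case and $E[(\omega'_A)^4N_{B'}]/EN_{B'}$ in the second. Both are at most $Ce^{-cD}$, by (10) and Cauchy–Schwarz. Exchanging $i$ and $j$ completes the proof of (14).

The first bound in (13) follows from (14) and Cauchy–Schwarz under $E_{ij}$.

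For the second, fix $A,B$. Let the sums below run over $i\in V_A$, $j\in V_B$, and put $\mathcal I_{AB}=E\sum a_{ij}\phi_{ij}^2$. Let $\tilde T$ be $\sum a_{ij}\phi_{ij}$ minus its mean. Then $T_{AB}=\tilde T-\sum a^\bullet_{ij}\phi_{ij}$. Using $\omega_A\le1+\omega'_A$ and Cauchy–Schwarz,
$$\omega_AT_{AB}^2\le2\tilde T^2+2v_A\sum a^\bullet_{ij}\phi_{ij}^2+2\omega'_Av_A\sum a_{ij}\phi_{ij}^2+2\omega'_A(Ev_A)\,\mathcal I_{AB}.$$
The first term has mean at most $CD\,\mathcal I_{AB}$, by (12). The others have mean at most $CDLe^{-cD}\mathcal I_{AB}$, by (10) and (14). Both bounds are at most $CL\,\mathcal I_{AB}$. Sum over $A$ and $B$. □

## 4 Bounding the variance of one layer

### 4.1 The coupled error

For node features $u$ and a bounded function $H$ with values in the same space, define
$$\mathcal N(u,H)=\frac1{nD}\sum_{i,j}\Big[a^\circ_{ij}|u_i-H(X_i)|^2+\tfrac12a^\bullet_{ij}\big(|u_i-H(X_i)|^2+|u_i-H(X_j)|^2\big)\Big].$$
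Equivalently, $\mathcal N(u,H)=\sum_{i,j}\nu_{ij}|u_i-H(X_j)|^2$, where $\nu$ is a symmetric nonnegative matrix with row sums $\hat d_i/(nD)$. We have
$$\sum_i\hat d_i|u_i-H(X_i)|^2\le2nD\,\mathcal N(u,H).\tag{15}$$

Let $u_t$ be the features computed on the graph from the noiseless input $u_0(i)=f(X_i)$. Since $\nu\ge0$, condition (1) gives
$$\mathcal N(u_t,H_t)\le(1-\theta_t)\,\mathcal N(u_{t-1},H_{t-1})+\theta_t\,\mathcal N(\hat Pu_{t-1},PH_{t-1}).\tag{16}$$

**Lemma 4.1.** *There is a random variable $\Xi$ with $E\Xi\le C/D$ such that, for all networks, all $t\ge1$ and all functions $H$ with $|H|\le1$,*
$$\frac1n\sum_i|\hat H_t(i)-H(X_i)|^2\le C\mathcal N(u_t,H)+\Xi .$$

*Proof.* We use (1), Jensen's inequality and the identity $\sum_i\hat d_i\hat Pv(i)=\sum_i\hat d_iv(i)$. They show that for $t\ge1$,
$$\sum_i\hat d_i|\hat H_t(i)-u_t(i)|^2\le\sum_i\hat d_i|\hat P\epsilon(i)|^2,\qquad\sum_i|\hat H_t(i)|^4\le\sum_i\max(\hat d_i,1)|Y_i|^4.\tag{17}$$
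The right sides do not involve the network. Their means are at most $n$ and $Cn(1+D)$.

The nodes with $\hat d_i\ge cD$ are handled by (15) and the first inequality. For small $c$, the number $N$ of remaining nodes has mean at most $ne^{-cD}$. Their contribution to the sum is at most $2N+2\sqrt N\,(\sum_i\max(\hat d_i,1)|Y_i|^4)^{1/2}$, whose mean is at most $Cn/D$. □

### 4.2 Upper bounds

**Proposition 4.2.** *There are random nonnegative quadratic forms $\Phi,\Psi$ such that, simultaneously for all $u$ and all bounded $H$,*
$$\mathcal N(\hat Pu,PH)\le\mathcal N(u,H)+\Phi(H)+\sqrt{\mathcal N(u,H)\,\Psi(\Delta H)}.\tag{18}$$
*For deterministic bounded $H$ and $\ell$,*
$$E\Phi(H)\le\frac CD\,\mathcal E(H),\qquad E\Psi(\ell)\le\frac CD\,\|\ell\|^2.\tag{19}$$
*On real functions, each form is a finite sum of squares of linear functionals that are continuous for the sup norm. On vector-valued functions it is summed over coordinates. The form $\Phi$ vanishes on constants.*

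*Proof.* By Cauchy–Schwarz it suffices to treat one coordinate. Write $H_i=H(X_i)$, $G_i=PH(X_i)$, $\ell=\Delta H$ and $\ell_i=H_i-G_i$. Put
$$e_i=u_i-H_i,\qquad g_i=\hat Pu(i)-G_i,\qquad\nabla_{ij}=H_j-H_i,\qquad w_{ij}=H_j-G_i=\nabla_{ij}+\ell_i .$$

*An identity.* For every $i$ we have $\hat d_ig_i=\sum_ja_{ij}(e_j+w_{ij})$. Multiplying by $2g_i$ and summing gives
$$\sum_i\hat d_ig_i^2=\sum_i\hat d_ie_i^2-Q+2\sum_{i,j}a_{ij}g_iw_{ij}.$$
Expanding the definition of $\mathcal N$ gives
$$nD\,\mathcal N(u,H)=\sum_i\hat d_ie_i^2-\sum_{i,j}a^\bullet_{ij}e_i\nabla_{ij}+\tfrac12\sum_{i,j}a^\bullet_{ij}\nabla_{ij}^2 .$$
The same formula holds for $(\hat Pu,PH)$, with $g_i$ in place of $e_i$ and $G_j-G_i=\nabla_{ij}+\ell_i-\ell_j$ in place of $\nabla_{ij}$. Antisymmetry gives $\sum a^\bullet_{ij}e_i\nabla_{ij}=-\sum a^\bullet_{ij}e_j\nabla_{ij}$. Hence
$$nD\big[\mathcal N(\hat Pu,PH)-\mathcal N(u,H)\big]=-Q+2\sum_{i,j}a^\circ_{ij}g_iw_{ij}+O,\tag{20}$$
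where
$$O=\sum_{i,j}a^\bullet_{ij}\Big[(g_i-e_j)(\nabla_{ij}+\ell_i+\ell_j)+e_j(\ell_i+\ell_j)+\tfrac12(G_j-G_i)^2-\tfrac12\nabla_{ij}^2\Big].$$

*Outer edges.* In $O$, the increment $\nabla_{ij}$ multiplies the error only through $g_i-e_j$, which $Q$ controls. This is the purpose of the coupled error. Cauchy–Schwarz gives
$$O\le\tfrac12Q+C\sum_{i,j}a^\bullet_{ij}(\nabla_{ij}^2+\ell_i^2)+2\Big(\sum_i\hat d_ie_i^2\Big)^{1/2}\Big(\sum_{i,j}a^\bullet_{ij}\ell_i^2\Big)^{1/2}.\tag{21}$$

*Core edges.* Put $b_i=\sum_ja^\circ_{ij}w_{ij}$. Let $F_{AB}=T_{AB}(\phi)$ for $\phi(x,z)=H(z)-H(x)$, and let $\mu_{AB}=T_{AB}(\phi)$ for $\phi(x,z)=\ell(x)$. Then $F_{AB}=-F_{BA}$. The definition of $P$ says that
$$\int k(x,z)\big(H(z)-PH(x)\big)p(z)\,dz=0\quad\text{for every }x.\tag{22}$$
Therefore $\sum_{i\in V_A}b_i=\sum_B(F_{AB}+\mu_{AB})$. With the numbers $\bar e_A$ of Lemma 3.3,
$$2\sum_{i,j}a^\circ_{ij}g_iw_{ij}=2\sum_{i\in S}(g_i-\bar e_{A(i)})b_i+\sum_{A\approx B}(\bar e_A-\bar e_B)F_{AB}+2\sum_{A\approx B}\bar e_A\mu_{AB}.$$
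By (11) and Cauchy–Schwarz, this is at most
$$\tfrac12Q+\frac CD\sum_ib_i^2+\frac C{DL}\sum_{A,B}\omega_AF_{AB}^2+C\Big(\sum_i\hat d_ie_i^2\Big)^{1/2}\Big(\frac1{DL}\sum_{A,B}\omega_A\mu_{AB}^2\Big)^{1/2}.\tag{23}$$

Insert (21) and (23) into (20). The terms in $Q$ cancel. By (15), inequality (18) holds with
$$\Phi(H)=\frac C{nD}\Big[\sum_{i,j}a^\bullet_{ij}(\nabla_{ij}^2+\ell_i^2)+\frac1D\sum_ib_i^2+\frac1{DL}\sum_{A,B}\omega_AF_{AB}^2\Big],$$
$$\Psi(\ell)=\frac C{nD}\Big[\sum_{i,j}a^\bullet_{ij}\ell_i^2+\frac1{DL}\sum_{A,B}\omega_A\mu_{AB}^2\Big].$$

*Expectations.* We have
$$b_i^2\le2\Big(\sum_ja_{ij}w_{ij}\Big)^2+2\hat d_i\sum_ja^\bullet_{ij}w_{ij}^2.$$
Given $X_i$, the terms $a_{ij}w_{ij}$ are independent, and they are centered by (22). This is the orthogonality used in [G, Lemma 2.3]. Together with (13), it gives $E\sum_ib_i^2\le CE\sum_{i,j}a_{ij}w_{ij}^2$.

The remaining terms are bounded directly by (13). The bracket in $\Psi$ has mean at most $Cn\|\ell\|^2$. The bracket in $\Phi$ has mean at most $Cn(\mathcal E(H)+\|\Delta H\|^2)$. Since $\|\Delta H\|^2\le2\mathcal E(H)$, we obtain (19). □

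## 5 Risk convergence at every depth

### 5.1 Lower bounds

A nonlinearity can turn the noise of the first layer into a bias that later averaging does not remove.

**Proposition 5.1.** *Suppose that the Kernel and Density assumptions hold and $D\ge1$. Take $f=0$, $\epsilon_i\sim N(0,\frac12)$ and $\psi_t(u,v)=\max(v,0)$ for all $t$. Then $E\,\mathrm{Err}_m\ge c/D$ for every $m\ge1$.*

*Proof.* Here $H_m=0$ and $\hat H_m=\hat P^{m-1}(\hat P\epsilon)_+$. Hence
$$\sum_i\hat d_i\hat H_m(i)=\sum_i\Big(\sum_ja_{ij}\epsilon_j\Big)_+ .$$
The mean of this sum is $cnE\hat d_1^{1/2}$. By Hölder's inequality, $E\hat d_1^{1/2}\ge(E\hat d_1)^{3/2}(E\hat d_1^2)^{-1/2}\ge c\sqrt D$. Cauchy–Schwarz now gives $cn^2D\le CnD^2\cdot nE\,\mathrm{Err}_m$. □

**Proposition 5.2.** *Let $d=1$, $p=1$, $k(x,z)=I(|x-z|\le h)$, $f(x)=x$, $\epsilon=0$ and $\psi_t(u,v)=v$. If $h$ is small and $D\le\frac13\log(1/h)$, then $E\,\mathrm{Err}_m\ge c$ for all $m\ge Ch^{-2}$.*

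*Proof.* Place $\lfloor1/(8h)\rfloor$ non-overlapping intervals of length $h$ in $[\frac18,\frac14]$. Each is empty with probability $(1-h)^n\ge e^{-2D}\ge h^{2/3}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, one of the intervals is empty with probability at least $1-Ch^{1/3}$. No edge crosses it, so every node in $[0,\frac18]$ has $\hat H_m\le\frac14$ at all depths. On the other hand, $\int f\,d\pi=\frac12$ by symmetry, so Lemma 2.1(a,b) gives $\|H_m-\frac12\|\le e^{-ch^2m}$. □

### 5.2 Main Results

We use one elementary fact. If nonnegative numbers satisfy $y_t\le y_{t-1}+\beta_t+\gamma_t\sqrt{y_{t-1}}$, then
$$\sup_ty_t\le2y_0+2\sum_t\beta_t+\Big(\sum_t\gamma_t\Big)^2.\tag{24}$$
Indeed, $y_*=\max_{t\le m}y_t$ satisfies $y_*\le y_0+\sum\beta_t+\frac12y_*+\frac12(\sum\gamma_t)^2$.

When $D<D_0$, both theorems below follow from $|H_m|\le1$ and the second inequality in (17), which holds for every $D$. The proofs therefore assume $D\ge D_0$.

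**Theorem 5.3.** *Suppose that the Kernel, Density, Function and Dimension assumptions hold. Then every deterministic network satisfies*
$$E\sup_{m\ge1}\frac1n\sum_{i=1}^n|\hat H_m(i)-H_m(X_i)|^2\le\frac{C(d,\kappa,\alpha)}D .$$
*If $f$ is only measurable with $|f|\le1$, the bound is $C(d,\kappa)\log(2/h)/D$.*

*Proof.* Put $y_t=\mathcal N(u_t,H_t)$. By (16) and (18),
$$y_t\le y_{t-1}+\theta_t\Phi(H_{t-1})+\theta_t\sqrt{\Psi(\Delta H_{t-1})}\,\sqrt{y_{t-1}}.$$
Only outer edges contribute to $y_0$, so (13) gives $Ey_0\le C/D$. The functions $H_t$ are deterministic. By (24), (19) and Minkowski's inequality,
$$E\sup_ty_t\le\frac CD\Big[1+\sum_t\theta_t\mathcal E(H_{t-1})+\Big(\sum_t\theta_t\|\Delta H_{t-1}\|\Big)^2\Big].$$
Lemmas 2.2 and 4.1 finish the proof. Sections 3 and 4 do not use the Hölder condition, so the second statement follows in the same way. □

We now allow the network to depend on the data. Let $Z_1,\dots,Z_n\in\mathbb R^q$ be targets such that the pairs $(X_i,Z_i)$ are i.i.d. and $E|Z_1|^4\le16$. The choice $Z_i=Y_i$ is allowed. For a network $\psi$ and a depth $m\ge1$ with $q_m=q$, put
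$$\hat R(\psi,m)=\frac1n\sum_i|\hat H_m(i)-Z_i|^2,\qquad R(\psi,m)=E|H_m(X_1)-Z_1|^2 .$$

**Theorem 5.4.** *Suppose that the Kernel, Density, Function and Dimension assumptions hold, and let $D_*=\min(D,\sqrt n)$. Then*
$$E\sup_{\psi,m}\Big(\sqrt{\hat R(\psi,m)}-\sqrt{R(\psi,m)}\Big)^2\le C(d,\kappa,\alpha)\Big(h^{2\alpha}+D_*^{-\frac{2\alpha}{2\alpha+d}}\Big).$$
*The supremum runs over all depths, all widths and all layers satisfying (1).*

*Proof.* We bound the supremum by a single random variable. Let $s\ge1$ be the largest power of two with
$$r:=h\sqrt s\le\max\big(h,D_*^{-1/(2\alpha+d)}\big).$$
Write $q_x=q_x^s$. By Lemma 2.1(d), $\|q_x\|^2\le J$ with $1\le J\le Cr^{-d}$. It suffices to prove the bound $C(r^{2\alpha}+J/D+J/\sqrt n)$.

*Step 1: smoothing the coupling.* Define
$$\tilde{\mathcal N}(u,H)=\sum_{i,j}\nu_{ij}\int|u_i-H(z)|^2P^s(X_j,dz)=\mathcal N(u,P^sH)+\mathcal G(H),$$
where
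$$\mathcal G(H)=\frac1{nD}\sum_j\hat d_j\big(P^s|H|^2-|P^sH|^2\big)(X_j)\ge0 .$$
The first expression shows that (16) also holds for $\tilde{\mathcal N}$. The initial value does not depend on the network. Since $\nu_{ij}$ vanishes unless $|X_i-X_j|\le\kappa h$, Lemma 2.1(c) gives
$$E\tilde{\mathcal N}(u_0,f)\le Ch^{2\alpha}+C\langle f,(\mathrm{Id}-P^s)f\rangle\le Cr^{2\alpha}.$$

*Step 2: uniform bounds on $\Phi$ and $\Psi$.* Let $(\varphi_l)_{l\ge0}$ be an orthonormal eigenbasis of $P$ with eigenvalues $\lambda_l$ and $\varphi_0=1$. By Lemma 2.1(b), $\lambda_l<1$ for $l\ge1$. Put
$$\Phi_*=\sum_{l\ge1}\frac{\Phi(P^s\varphi_l)}{1-\lambda_l},\qquad\Psi_*=\sum_{l\ge0}\Psi(P^s\varphi_l).$$
The operator $P^s$ maps $L^2(\pi)$ continuously into the bounded functions. Expand each coordinate of $H$ and $\ell$ in the eigenbasis, and apply Cauchy–Schwarz to each linear functional in $\Phi$ and $\Psi$. For all $H$ and $\ell$, of any width, this gives
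$$\Phi(P^sH)\le\Phi_*\,\mathcal E(H),\qquad\Psi(P^s\ell)\le\Psi_*\|\ell\|^2 .$$
By (19),
$$E(\Phi_*+\Psi_*)\le\frac CD\sum_l\lambda_l^{2s}=\frac CD\int\|q_x\|^2\pi(dx)\le\frac{CJ}D .$$

*Step 3: the term $\mathcal G$.* Write $\mathcal G(H)=\langle\zeta,|H|^2\rangle-\langle H,\Sigma H\rangle$, with
$$\zeta=\frac1{nD}\sum_j\hat d_j\,q_{X_j},\qquad\Sigma=\frac1{nD}\sum_j\hat d_j\,q_{X_j}\otimes q_{X_j}.$$
Let $\eta=\|\zeta-E\zeta\|+\|\Sigma-E\Sigma\|_{HS}$. Both $\zeta$ and $\Sigma$ are sums over edges, so (12) gives $E\eta\le CJ/\sqrt n$.

Replacing $\zeta$ and $\Sigma$ by their means turns $\mathcal G(H)$ into $(E\hat d_1/D)\langle H,(\mathrm{Id}-P^{2s})H\rangle$. This does not increase when $H$ is replaced by $PH$. The remaining part of $\mathcal G$ is $2\eta$-Lipschitz for $\|\cdot\|$ on the functions bounded by one. Hence
$$\mathcal G(PH)\le\mathcal G(H)+2\eta\|\Delta H\|\qquad\text{whenever }|H|\le1 .$$

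*Step 4: summing over layers.* Apply (18) to $P^sH_{t-1}$, noting that $P^s$ commutes with $P$. For every network, $y_t=\tilde{\mathcal N}(u_t,H_t)$ satisfies
$$y_t\le y_{t-1}+\theta_t\Phi_*\mathcal E(H_{t-1})+\theta_t\|\Delta H_{t-1}\|\Big(2\eta+\sqrt{\Psi_*y_{t-1}}\Big).$$
The bounds (6) hold for every network. So (24) gives $\sup_ty_t\le C(y_0+\Phi_*+\Psi_*+\eta)$, and the right side does not involve the network. By Lemma 4.1,
$$E\sup_{\psi,m}\frac1n\sum_i|\hat H_m(i)-P^sH_m(X_i)|^2\le C\Big(r^{2\alpha}+\frac JD+\frac J{\sqrt n}\Big).\tag{25}$$
Lemmas 2.2 and 2.1(c) also give, for every network,
$$\|H_m-P^sH_m\|^2\le2\langle H_m,(\mathrm{Id}-P^s)H_m\rangle\le Cr^{2\alpha}.\tag{26}$$

*Step 5: the losses.* We have $P^sH(x)=\int q_xH\,d\pi$. The empirical loss $\frac1n\sum_i|P^sH(X_i)-Z_i|^2$ is therefore a quadratic polynomial in $H$. Its coefficients are the averages of
$$q_{X_i}\otimes q_{X_i},\qquad q_{X_i}Z_i,\qquad|Z_i|^2.$$
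These are i.i.d. elements of Hilbert spaces with second moments at most $CJ^2$. Uniformly over $\|H\|\le1$, the empirical loss thus differs from its mean by at most a random variable of expectation $CJ/\sqrt n$. Since $(\sqrt x-\sqrt y)^2\le|x-y|$, the same bound holds for the squared difference of the square roots. Combine this with (25) and (26) by the triangle inequality, recalling that $\pi$ is comparable to the law of $X_1$. □

### 5.3 Discussion

**Remark 5.5 (Other Lipschitz constants).** Suppose that the right side of (1) is multiplied by $\Lambda_t^2$. Rescaling the features reduces this to (1), so $E\,\mathrm{Err}_m\le C\prod_{t\le m}\Lambda_t^2/D$. Rescaling Proposition 5.1 shows that the product is necessary. It is the only way in which depth enters the bound. Biases can be removed by translating the features, which only changes the default value at isolated nodes.

**Remark 5.6 (An unlabelled node).** In [G] the node of interest has no label. Replacing $Y_1$ by $0$ changes the first layer by at most $|Y_1|\max_{j:a_{1j}=1}\hat d_j^{-1}$ in sup norm. By (1), later layers do not enlarge this change. Its mean square is at most $C/D$, by Chernoff's bound for the degrees. Hence $E|\hat H_m(1)-H_m(X_1)|^2\le C/D$ also holds without the label.

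**Remark 5.7 (Transfer between graphs).** The population loss does not depend on $n$ or on the sparsity factor. Train a network by any method on one graph. Then apply it to a second graph from the same model, with a different size and sparsity factor. Theorem 5.4, used for both graphs, bounds the difference between the training error and the test error. Only the two degrees need to diverge as $h\to0$, and they may do so arbitrarily slowly.

**Remark 5.8 (Dimension one).** The example of Proposition 5.2 also defeats (3) when $D\to\infty$ slowly. Take $Z_i=X_i$. With probability tending to one, every fixed subinterval contains a gap of length $h$, and the isolated nodes are a vanishing fraction. So $\hat R\to0$ at all depths, while $R\to1/12$ as $m\to\infty$.

**Remark 5.9 (What remains open).** The rate in Theorem 5.3 is optimal for Hölder signals. We do not know whether the logarithm is needed for measurable signals, or whether the exponent in Theorem 5.4 is optimal. Our networks normalize after every step. The higher order estimators of [G] count paths and normalize once, and they are not covered. Neither are attention layers.
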